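# The Hebbian rule stores $\frac14\, n\log_2 n$ patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network on $n$ neurons stores $m$ random binary patterns in the Hebbian matrix $J=XX^T$. Its dynamics is expected to retrieve them only up to $m\approx0.138n$, a value recomputed by Stojnic [27] through lifted random duality. We determine the capacity of the Hebbian matrix itself, with no restriction on how it is read. It is
$$m_*=\tfrac14\,n\log_2 n .$$
For $m\le(1-\varepsilon)m_*$, with high probability $J$ determines all patterns exactly, up to order and signs. For $m\ge(1+\varepsilon)m_*$, it carries $o(n)$ bits about a given pattern, and no retrieval rule improves on a noisy cue. With Gaussian synaptic noise of variance $1\le\sigma^2=o(n)$, approximate retrieval has the same all-or-nothing transition at $\frac n4\log_2(n/\sigma^2)$. Both thresholds equal the counting bound for synapses of the same resolution.

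**Index Terms: Hopfield network; Hebbian rule; Associative memory capacity; Gram matrices; Anti-concentration.**

## 1 Introduction

The associative memory of Hopfield [15] has two parts. A learning rule writes the patterns into a matrix, and a dynamics reads them back. Stojnic [27] asks how many patterns such a memory can hold and how closely a practical dynamics can approach that number. He studies the first question for two notions of energy basin, and observes that superlinear capacities become available once the Hebbian rule is abandoned.

These capacities measure the two parts together. They do not tell whether an overloaded network has lost its patterns or only fails to read them. We settle this question.

### 1.1 Relevant prior work

***(i) Retrieval by the Hopfield dynamics.*** Exact retrieval holds up to order $n/\log n$ patterns [21]. For retrieval with few errors, the replica method predicts $0.138n$ [3], and linear lower bounds were proved in [23, 12]. The second level of lifting in [27] gives $0.138186n$ for the AGS basin and $0.12979n$ for the NLT basin. The limiting free energy was recently identified in [2].

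***(ii) Retrieval from the column space.*** The span of $m\le n-C$ random sign vectors contains no other sign vector, up to sign [24, 16]. Hence $J$ determines the patterns in this range. The pseudo-inverse network [17] uses the same span. An efficient factorization is known up to about $\sqrt{2n}$ patterns [19]. For $m>n$ the span carries no information, and we know of no published uniqueness result.

***(iii) Bayesian reconstruction.*** Recovery of finitely many patterns from noisy couplings is studied in [13]. For $m$ proportional to $n$, the papers [8, 5] give replica and numerical evidence of a phase in which factorization is possible.

***(iv) Counting and anti-concentration.*** Recovering one row of $X$ from $J$ and the other rows is the coin weighing problem [11]. Fourier analysis counts sign matrices with orthogonal rows when $m$ is a large power of $n$ [9]. The inner product of two independent sources on $\{\pm1\}^N$ is anti-concentrated when their min-entropies sum to more than $(1+\varepsilon)N$ [26]. Near $m_*$ one meets sources of arbitrarily small entropy rate, so this criterion does not suffice.

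### 1.2 Our contributions

The entries of $J$ hold about $\frac{n^2}{2}\cdot\frac12\log_2 m$ bits, and the patterns hold $mn$. Theorems 1 and 2 show that this count is the only obstruction. The Hebbian rule is therefore asymptotically optimal as a storage rule, and the linear capacity is a limitation of the read-out. Our decoders use exhaustive search, and we make no claim about efficiency.

The proof has three parts.

1. Section 3 proves anti-concentration of inner products for sources whose mean is costly to move. No lower bound on their entropy rate is assumed.
2. Section 4 shows that only $2^{o(mn)}$ matrices share a typical $J$. We maximize a penalized free energy, and at a maximizer most rows are sources of the above kind.
3. Section 5 reduces this list to a single matrix.

Several tools are borrowed: the double large sieve [7], decomposition into concentrated measures [4], Zykov symmetrization [28], pinning [22, 25], and the duality between the Wright–Fisher diffusion and Kingman's coalescent [18]. Section 5 relies on the polynomial Freiman–Ruzsa theorem [14] and on the comparison of slice rank with analytic rank [1, 20].

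## 2 Mathematical setup

Let $X$ be uniform in $\{\pm1\}^{n\times m}$. Its columns $\mathbf g^{(1)},\dots,\mathbf g^{(m)}$ are the patterns, its rows are $x_1,\dots,x_n$, and $J=XX^T$. We write $\log=\log_2$, and "whp" means with probability tending to 1 as $n\to\infty$. Entropies are in bits in Sections 2 and 5 and in nats in Sections 3 and 4. The binary entropy is $h$, and $\operatorname{av}$ denotes an average.

### 2.1 Capacity under arbitrary retrieval

We say that $J$ *determines the patterns* if every $X'\in\{\pm1\}^{n\times m}$ with $X'X'^T=J$ arises from $X$ by permuting and negating columns.

**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) If $m\le(1-\varepsilon)\frac n4\log n$, then whp $J$ determines the patterns.*

*(b) If $m\ge(1+\varepsilon)\frac n4\log n$, then whp it does not.*

Let $J^\sigma=(J_{ij}+\sigma W_{ij})_{i<j}$, where the $W_{ij}$ are independent standard normals. A *cue* is $\mathbf g^{(1)}$ with each entry flipped independently with probability $\delta$. A *retrieval rule* is any estimate of $\mathbf g^{(1)}$ computed from $J^\sigma$ and the cue.

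**Theorem 2.** *Fix $\varepsilon>0$ and $\delta\in(0,\frac12)$. Let $0\le\sigma=o(\sqrt n)$, $\bar\sigma=\max(\sigma,1)$ and $m_*=\frac n4\log(n/\bar\sigma^2)$.*

*(a) If $m\le(1-\varepsilon)m_*$, then $I(\mathbf g^{(1)};J^\sigma)=n-o(n)$, and some retrieval rule makes $o(n)$ errors whp.*

*(b) If $m\ge(1+\varepsilon)m_*$, then $I(\mathbf g^{(1)};J^\sigma)=o(n)$, and every retrieval rule makes at least $(\delta-o(1))n$ errors in expectation.*

### 2.2 Collision count correspondence

Put $\omega=\min(n,m)$. Call $X$ *regular* if $\sum_{i,j}\langle x_i,x_j\rangle^2\le n^2m^2\omega^{-1/2}$. By Markov's inequality, $X$ is regular whp when $\omega\to\infty$.

**Theorem 3.** *Fix $\varepsilon>0$. Suppose that $n\to\infty$, $\sigma\ge1$, $\sqrt m/\sigma\to\infty$ and*
$$m\le(1-\varepsilon)\tfrac n2\log(\sqrt m/\sigma).\tag{1}$$
*Then at most $2^{(1+o(1))mn}$ pairs of regular matrices satisfy $\max_{i,j}|(XX^T-X'X'^T)_{ij}|\le\sigma$.*

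We prove Theorem 3 in Section 4 and deduce Theorem 1(a) in Section 5. The other statements follow quickly.

*Proof of Theorem 2.* Let $I_m=I(X;J^\sigma)$. The chain rule gives $I_m-I_{m-1}=I(\mathbf g^{(1)};J^\sigma)$. This is nonincreasing in $m$, since adding an independent pattern degrades the observation. So $I_m$ is concave and nondecreasing.

Let $m=\lfloor sm_*\rfloor$ with $s>0$ fixed. Each entry conveys at most $\log(\sqrt m/\bar\sigma)+O(1)$ bits, so $I_m\le(1+o(1))nm_*$. Also $I_m\le mn$. If $s<1$, Theorem 3 and Jensen's inequality give $H(X\mid\lfloor J/\bar\sigma\rfloor)=o(mn)$. Moreover $H(\lfloor J/\bar\sigma\rfloor\mid J^\sigma)=O(n^2)=o(mn)$. Hence $I_m/(nm_*)\to\min(s,1)$ for every $s$. By concavity the slopes converge for $s\neq1$, which proves both claims about information.

In case (a), $\mathbf g^{(1)}$ lies whp in a list of size $2^{o(n)}$ determined by $J^\sigma$. Output the list element nearest to the cue. A fixed vector at distance at least $\eta n$ from $\mathbf g^{(1)}$ is as near to the cue as $\mathbf g^{(1)}$ with probability $e^{-\Omega(\eta n)}$, so a union bound applies.

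In case (b), $H(\mathbf g^{(1)}\mid J^\sigma,\text{cue})\ge nh(\delta)-o(n)$. Fano's inequality, applied to each coordinate, gives the claim. ∎

*Proof of Theorem 1(b).* Non-uniqueness persists when columns are added, so take $m=\lceil(1+\varepsilon)\frac n4\log n\rceil$. Whp all off-diagonal entries of $J$ are at most $\sqrt m\log n$ in absolute value. At most $2^mm!\,(2\sqrt m\log n+1)^{n^2/2}=o(2^{mn})$ such matrices $X$ can be determined by $J$. ∎

## 3 Connection to bilinear forms of stable sources

Fix $\gamma,\tau\in(0,1)$ and let $N\to\infty$. Set $\operatorname{hub}(x)=x^2/2$ for $|x|\le\tau$ and $\operatorname{hub}(x)=\tau|x|-\tau^2/2$ otherwise. Let $p\in[0,1]^N$, and let $\beta\in[0,\infty)^N$ have uniformly bounded entries. A coordinate is *frozen* if $p_\mu\in\{0,1\}$ and *free* otherwise. Put
$$c_\mu=\beta_\mu p_\mu(1-p_\mu),$$
and define a convex function on $[0,1]^N$ by
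$$Y(q)=\sum_\mu\Big[\beta_\mu\operatorname{hub}(q_\mu-p_\mu)+\tfrac\gamma2(q_\mu-p_\mu)^2+\gamma\mathbf 1\{\mu\text{ free},\ q_\mu\in\{0,1\}\}\Big].\tag{2}$$

A probability measure $\nu$ on $\{0,1\}^N$ is *$(p,\beta)$-stable* if the following hold.

- Every $z$ in its support agrees with $p$ on the frozen coordinates and has $|z-p|^2=\sum_\mu p_\mu(1-p_\mu)+o(N)$.
- Every probability measure $\tilde\nu\ll\nu$ with mean $q$ has $\mathrm{KL}(\tilde\nu\|\nu)\ge Y(q)-o(N)$.

The error terms are fixed sequences, and the conclusions below are uniform over all measures obeying them.

**Lemma 1.** *Let $\nu$ be stable and $\mathcal C\subseteq[N]$. Let $S_k$ be the sum of $k$ independent samples from $\nu$, restricted to $\mathcal C$. For every $\eta>0$, every sufficiently large fixed $k$, and all large $N$,*
$$\max_s\mathbb P(S_k=s)\le k^{-\frac12\left(\sum_{\mu\in\mathcal C}c_\mu-\eta N\right)}.\tag{3}$$
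*Moreover, $\sum_\mu(c_\mu-1)_+=o(N)$.*

*Proof.* Condition the samples $z_1,\dots,z_k$ on $S_k=s$. Let $\nu_j$ be the law of $z_j$ given also $z_{j+1},\dots,z_k$. By the chain rule,
$$-\ln\mathbb P(S_k=s)=\sum_{j\le k}\mathbb E\,\mathrm{KL}(\nu_j\|\nu).$$
By exchangeability, the mean of $\nu_j$ on $\mathcal C$ is $S_j/j$, and $S_{j,\mu}$ is hypergeometric with mean $ja$, where $a=s_\mu/k$.

We claim that for each $\eta'>0$ there is $j_0$ such that
$$\mathbb E\operatorname{hub}(S_{j,\mu}/j-p_\mu)\ge\frac{p_\mu(1-p_\mu)-\eta'}{2j}\qquad(j_0\le j\le k/j_0).$$
If $|a-p_\mu|\ge\min(\tau,\eta')/2$, Jensen's inequality bounds the left side below by a positive constant. Otherwise use $2\operatorname{hub}(x)\ge x^2-\mathbf 1\{|x|>\tau\}$ for $|x|\le1$. The variance of $S_{j,\mu}/j$ is at least $a(1-a)(1-1/j_0)/j$. By Hoeffding's inequality, the indicator has mean at most $2e^{-j\tau^2/2}$. This proves the claim.

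Apply stability to these $j$ and use $\sum1/j\ge\ln k-2\ln j_0$. This gives (3).

Finally, with probability at least $3/4$, $S_k$ lies within distance $\sqrt{k|\mathcal C|}$ of its mean. That ball contains at most $(C_0k)^{|\mathcal C|/2}$ integer points, with $C_0$ absolute. Compare this with (3) for $\mathcal C=\{\mu:c_\mu>1\}$ and large $k$. ∎

For fixed signs $s_\mu$, let $Q(z,w)=\sum_\mu s_\mu(2z_\mu-1)(2w_\mu-1)$.

**Lemma 2.** *Let $\nu$ be $(p,\beta)$-stable and let $\nu'$ be $(p',\beta')$-stable. Let $\mathcal C$ be the set of coordinates that are free for both. Suppose that, for a fixed $\eta>0$,*
$$\sum_{\mu\in\mathcal C}(c_\mu+c'_\mu-1)\ge3\eta N.$$
*Then $(\nu\otimes\nu')(|Q|\le\sigma)=O(\sigma/\sqrt N)$, uniformly in $\sigma\ge1$.*

*Proof.* ***(i) Reduction to subgaussian pieces.*** Start with $\mathcal R=\operatorname{supp}\nu$. While $\nu(\mathcal R)>1/N$, choose a Euclidean ball $B(y,\rho)$ maximizing
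$$\ln\nu(\mathcal R\cap B(y,\rho))-\gamma\rho^2/4,$$
and remove the piece $A=\mathcal R\cap B(y,\rho)$ from $\mathcal R$.

Let $q$ be the mean of $\nu(\cdot|A)$ and let $V=\sum p_\mu(1-p_\mu)$. Then $\rho^2\ge\mathbb E_A|z-q|^2=V-|q-p|^2+o(N)$. Comparison with the smallest ball around $p$ that contains the support gives
$$-\ln\nu(A)\le\tfrac\gamma4|q-p|^2+o(N).$$
Stability gives $-\ln\nu(A)\ge\frac\gamma2|q-p|^2-o(N)$. Hence $\nu(A)\ge e^{-o(N)}$, and (3) holds for $\nu(\cdot|A)$ up to a factor $e^{o(N)}$.

For a unit vector $e$ and $t\ge0$, the points of $A$ with $\langle z-y,e\rangle\ge t$ lie in $B(y+te,\sqrt{\rho^2-t^2})$. By maximality their conditional mass is at most $e^{-\gamma t^2/4}$. So independent samples $z,\tilde z$ from a piece satisfy
$$\mathbb Ee^{\langle\xi,z-\tilde z\rangle}\le e^{C_\gamma|\xi|^2}\quad\text{for all }\xi,\tag{4}$$
where $C_\gamma\ge1$ depends only on $\gamma$.

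Decompose $\nu'$ in the same way. The leftover mass is $O(1/N)$, so it suffices to treat $z$ and $w$ drawn from one piece each.

***(ii) Passing to sums.*** Fix a large $k$, and put $d=|\mathcal C|$ and $\theta_0=(16C_\gamma k)^{-1/2}$. For $0<\theta\le\theta_0$, let $l=\lfloor\theta_0/\theta\rfloor$.

Outside $\mathcal C$, one of $z_\mu,w_\mu$ is constant. Thus $Q/4$ equals $\sum_{\mathcal C}s_\mu z_\mu w_\mu$ plus a function of $z$ plus a function of $w$. Two applications of Hölder's inequality give
$$|\mathbb Ee^{i\theta Q/4}|^{4k^2l^2}\le\mathbb Ee^{i\theta\langle S,S'\rangle}.\tag{5}$$
Here $S$ is a sum of $kl$ independent copies of $(z-\tilde z)|_{\mathcal C}$. The vector $S'$ is the analogous independent sum for $(s_\mu w_\mu)_\mu$.

***(iii) Smoothing.*** Choose $\theta'\in[\theta,2\theta]$ with $\theta'/(1+\theta'^2l^2)=\theta$, and put $\alpha=\theta\theta'l/2$. For independent standard Gaussian vectors $\mathsf n,\mathsf n'\in\mathbb R^d$, direct integration gives
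$$e^{i\theta\langle x,x'\rangle}=(\theta'/\theta)^{d/2}e^{\alpha(|x|^2+|x'|^2)}\,\mathbb Ee^{i\theta'\langle x+\sqrt l\,\mathsf n,\ x'+\sqrt l\,\mathsf n'\rangle}.$$
Let $\phi_l$ be the density of $\sqrt l\,\mathsf n$. Put $F(x)=\mathbb E[e^{\alpha|S|^2}\phi_l(x-S)]$, and define $F'$ from $S'$. By Plancherel's theorem, the right side of (5) is at most $(2\pi/\theta)^{d/2}\|F\|_2\|F'\|_2$.

Write $\mathsf M(\cdot)$ for the supremum of the density of a random vector. By Cauchy–Schwarz,
$$\|F\|_2^2\le\mathbb Ee^{2\alpha|S|^2}\cdot\mathsf M(S+\sqrt l\,\mathsf n).$$
Since $\alpha\le\theta^2l\le(16C_\gamma kl)^{-1}$, (4) gives $\mathbb Ee^{2\alpha|S|^2}=\mathbb Ee^{2\sqrt\alpha\langle\mathsf n,S\rangle}\le2^{d/2}$.

The inequality of Bobkov and Chistyakov [6] gives $\mathsf M(V_1+\dots+V_l)\le(e/l)^{d/2}\mathsf M(V_1)$ for i.i.d. vectors in $\mathbb R^d$. Apply it to $V_1=S_k-\tilde S_k+\mathsf n$, where $\tilde S_k$ is an independent copy of $S_k$. We have $\mathsf M(V_1)\le2^d\max_s\mathbb P(S_k=s)$.

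Using (3) for both pieces and $\theta l\ge\theta_0/2$, the right side of (5) is at most
$$(32\pi e/\theta_0)^{d/2}\,k^{-(d+\eta N)/4}e^{o(N)}\le (C'_\gamma)^N k^{-\eta N/4}\le e^{-N}$$
once $k$ is large. Hence $|\mathbb Ee^{i\theta Q/4}|\le\exp(-N\theta^2/(4k^2\theta_0^2))$ for $|\theta|\le\theta_0$. Esseen's inequality now gives
$$\mathbb P(|Q|\le\sigma)\le O(\sigma)\int_{|\theta|\le\theta_0/\sigma}|\mathbb Ee^{i\theta Q/4}|\,d\theta=O(\sigma/\sqrt N).\qquad∎$$

## 4 Counting the collisions

We now prove Theorem 3. Since (1) weakens as $\varepsilon$ decreases, it suffices to prove the bound $2^{(1+O(\varepsilon))mn}$ for each small $\varepsilon$.

Put $N=2m$ and encode $(x_i,x_i')$ as $z_i\in\{0,1\}^N$. Take $s_\mu=1$ for $\mu\le m$ and $s_\mu=-1$ otherwise. Then $Q(z_i,z_j)=\langle x_i,x_j\rangle-\langle x'_i,x'_j\rangle$.

### 4.1 A penalized free energy

Let $f_0=1$ and $f_j(x)=1-x^j-(1-x)^j$ for $j\ge1$. These are concave maps from $[0,1]$ to $[0,1]$, and
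$$-x(1-x)f_j''=j(j-1)(f_j-f_{j-1}).\tag{6}$$
Define $u_0=1$, $u_1=0$, and, for $j\ge2$,
$$u_j'(t)=-j(j-1)(u_j-u_{j-1}),\qquad u_j(0)=f_j(1/2).\tag{7}$$
Thus $u_j(t)$ is the mean of $f_j$ along a Wright–Fisher diffusion, although we use only (7). By induction, $u_j\ge u_{j-1}$ for $j\ge2$, so $u_j\ge u_2=e^{-2t}/2$. Integrating (7) gives
$$\int_0^\infty u_M\,dt=\sum_{j=2}^M\frac{1-2^{1-j}}{j(j-1)}\le\ln2.\tag{8}$$

Choose constants in the following order.

1. Take $T$ with $4e^{-2T}\le\frac12$ and $h(4e^{-2T})\le\varepsilon$. Take an integer $D\ge2$ with $3^{2/D}\le1+\varepsilon/4$.
2. Put $\eta=\varepsilon(e^{-2T}/2)^D/(100D)$, and take an integer $L\ge D^2/\eta$.
3. Put $\gamma=\varepsilon$, and take $0<\delta<\frac14$ with $h(2\delta)\le\gamma/2$.
4. Take $M$ with $f_M\ge1-\eta$ on $[\delta,1-\delta]$, and put $K=LM^{2L}/\eta^2$.

Write $\varphi=u_M$ and $\Theta(t)=\int_t^\infty\varphi$. Put $\Lambda=\omega^{1/8}$ and $\zeta=L/\log\Lambda=o(1)$. Discarding fewer than $2L$ rows costs a factor $2^{o(mn)}$, so we may assume that $n=Lr$ with $r$ even. Split the rows into groups $U_1,\dots,U_L$ of size $r$.

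A *state* $(G,t,p,\ell)$ consists of

- a graph $G$ on $[n]$ with no edge inside a group;
- a time $t\in[0,T]$;
- centers $p_1,\dots,p_L\in\{0,\frac1r,\dots,1\}^N$;
- an integer $\ell\ge0$, which sets $\lambda=2^{-\ell}\Lambda$.

Let $\Omega_a$ be the set of $z\in\{0,1\}^N$ that agree with $p_a$ on its frozen coordinates. A configuration $(z_i)$ is *admissible* if $z_i\in\Omega_a$ for $i\in U_a$ and $|Q(z_i,z_j)|\le\sigma$ on every edge of $G$. With $\|\cdot\|$ the Frobenius norm, put
$$\Sigma_a=\frac1{rN}\sum_{i\in U_a}(z_i-p_a)(z_i-p_a)^T,\qquad\mathcal Z=\sum_{\text{admissible}}\exp\Big(-\lambda rN\sum_a\|\Sigma_a\|^2\Big).$$

For $\mathbf j\in\{0,1,\dots,M\}^L$, put
$$\xi_{\mathbf j}=\operatorname{av}_\mu\prod_af_{j_a}(p_{a\mu})-\prod_au_{j_a}(t),\qquad\pi_{\mathbf j}=\prod_{a:\,j_a\ge2}\frac1{j_a(j_a-1)}.$$
Note that $\xi_{\mathbf j}=0$ if some $j_a=1$. Let $\rho=1-2|E(G)|/n^2$, and define three nonnegative terms:
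$$B=\tfrac L2(1+\varepsilon+\rho)\Theta(t),\qquad P=K\sum_{\mathbf j}\pi_{\mathbf j}(\xi_{\mathbf j})_+^2,$$
$$R=\gamma\sum_a\operatorname{av}_\mu\big[p_{a\mu}(1-p_{a\mu})+\chi_{a\mu}\big],\qquad\chi_{a\mu}=\mathbf 1\{0<p_{a\mu}<1\}.$$
The term $B$ is the entropy we allow at time $t$. The term $P$ penalizes centers that freeze more slowly than independent diffusions. The free energy of a state is
$$\Phi=\frac{\ln\mathcal Z}{rN}-B-P-R-\zeta\ell .$$

**Proposition 1.** *For large $n$, every state has $\Phi\le2\varepsilon L$.*

*Proof of Theorem 3.* Take $G$ complete $L$-partite, $t=0$, $p\equiv\frac12$ and $\ell=0$. Then $P=0$, $R\le2\varepsilon L$ and $B\le\frac L2(1+2\varepsilon)\ln2$. Every pair counted in Theorem 3 is admissible, and by regularity its weight is $e^{-o(rN)}$. Proposition 1 therefore bounds the number of pairs by $2^{(1+O(\varepsilon))nN/2}$. ∎

Suppose that Proposition 1 fails along a subsequence. The maximum of $\Phi$ is attained, and we fix a maximizing state. Since $\Phi>0$, we have $P\le L$ and $\zeta\ell\le L$. Hence
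$$\xi_{\mathbf j}\le\eta\ \text{ for all }\mathbf j,\qquad1\le\lambda\le\Lambda.\tag{9}$$
Probabilities below refer to the Gibbs measure defined by $\mathcal Z$. We vary each component of the state in turn.

### 4.2 Varying $\ell$ and $t$

Comparison with $\ell+1$ gives $\mathbb E\exp(\frac12\lambda rN\sum_a\|\Sigma_a\|^2)\le e^{\zeta rN}$. So whp
$$\lambda\sum_a\|\Sigma_a\|^2\le4\zeta.\tag{10}$$

For group $a$, consider the following finitely many test vectors, all with bounded entries:

- the vectors $N\nabla_{p_a}\xi_{\mathbf j}$;
- the vector $1-2p_a$;
- the vector $\mathbf 1\{0<p_a<\delta\}-\mathbf 1\{1-\delta<p_a<1\}$.

Call $q\in[0,1]^N$ *calibrated* if $|\langle\psi,q-p_a\rangle|\le\zeta^{1/8}N$ for every test vector $\psi$. The calibrated vectors form a convex set. Since
$$\operatorname{av}_{i\in U_a}\langle\psi,z_i-p_a\rangle^2\le N^2|\psi|_\infty^2\|\Sigma_a\|,$$
(9) and (10) show that whp all but $o(r)$ rows are calibrated. A calibrated $z\in\{0,1\}^N$ has $|z-p_a|^2=\sum_\mu p_{a\mu}(1-p_{a\mu})+o(N)$.

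This excludes $t=T$. In that case (9) gives $\operatorname{av}_\mu2p_{a\mu}(1-p_{a\mu})\le u_2(T)+\eta\le e^{-2T}$. Calibrated rows then lie within Hamming distance $4e^{-2T}N$ of the rounding of $p_a$. Counting such configurations gives $\Phi\le\varepsilon L+o(1)$, a contradiction.

Define
$$\beta_{a\mu}=2K\sum_{\mathbf j}\pi_{\mathbf j}(\xi_{\mathbf j})_+\big(-f_{j_a}''(p_{a\mu})\big)\prod_{b\ne a}f_{j_b}(p_{b\mu}),\qquad c_{a\mu}=\beta_{a\mu}p_{a\mu}(1-p_{a\mu}).$$
These numbers are nonnegative and bounded. By (6) and (7),
$$\sum_a\operatorname{av}_\mu c_{a\mu}-\partial_tP=K\sum_a\sum_{\mathbf j:\,j_a\ge2}\pi_{\mathbf j}\,j_a(j_a-1)\cdot2(\xi_{\mathbf j})_+(\xi_{\mathbf j}-\xi_{\mathbf j-\mathbf e_a}).$$
We have $2x_+(x-y)\ge x_+^2-y_+^2$, and $\pi_{\mathbf j}j_a(j_a-1)$ does not depend on $j_a$. So each sum over $j_a$ is bounded below by a telescoping sum. That sum is nonnegative, because $\xi_{\mathbf j}=0$ at $j_a=1$.

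Since $t<T$, we also have $\partial_t\Phi\le0$, that is, $\partial_tP\ge-\partial_tB$. Writing $\varphi=\varphi(t)$, we conclude that
$$\operatorname{av}_{a,\mu}c_{a\mu}\ge\tfrac12(1+\varepsilon+\rho)\varphi.\tag{11}$$

### 4.3 Varying one group

Let $Y_a$ be the function (2) for $(p_a,\beta_a)$. We show that most rows of $U_a$ have stable conditional laws.

***(i) Moving the center.*** We claim that, for a sufficiently small constant $\tau$, replacing $p_a$ by a calibrated $q\in\operatorname{conv}\Omega_a$ lowers $P+R$ by at least $Y_a(q)/N-o(1)$.

Below, $C$ denotes constants independent of $\tau$. Concavity and Taylor's formula give
$$f_j(y)\le f_j(x)+f_j'(x)(y-x)-(-f_j''(x)-C\tau)_+\operatorname{hub}(y-x).$$
By calibration, $\xi_{\mathbf j}$ therefore drops by at least $y_{\mathbf j}-o(1)$, where
$$y_{\mathbf j}=\operatorname{av}_\mu\Big[(-f_{j_a}''(p_{a\mu})-C\tau)_+\operatorname{hub}(q_\mu-p_{a\mu})\prod_{b\ne a}f_{j_b}(p_{b\mu})\Big]\in[0,C\tau].$$
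Since $x_+^2-(x-y)_+^2\ge2x_+y-y^2$, the term $P$ drops by at least
$$\operatorname{av}_\mu(\beta_{a\mu}-C\tau)\operatorname{hub}(q_\mu-p_{a\mu})-o(1).$$
The term $R$ drops by $\gamma|q-p_a|^2/N+o(1)$, plus $\gamma/N$ for each newly frozen coordinate. Choosing $C\tau\le\gamma$ proves the claim.

***(ii) Cloning a row.*** Condition on the rows outside $U_a$. Let $e^{rNF_a}$ be the sum of $e^{-\lambda rN\|\Sigma_a\|^2}$ over the admissible choices of the rows in $U_a$.

For $i\in U_a$, let $j$ be a neighbor of $i$ or the empty symbol. Let $\Gamma_{i\setminus j}$ be the set of calibrated $z\in\Omega_a$ that satisfy the constraints of all edges at $i$ other than $ij$. Put
$$e_i=\frac{L\Theta(t)}{n^2}\sum_{i'\in U_a}(\deg i'-\deg i).$$
The $e_i$ are bounded and sum to zero over $U_a$. We claim that whp, for all $i,j$ and every probability measure $\nu$ on $\Gamma_{i\setminus j}$ with mean $q$,
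$$H(\nu)+Y_a(q)\le N(F_a+e_i+o(1)).\tag{12}$$

Change the state by giving every vertex of $U_a$ the neighborhood of $i$ with $j$ removed, and by replacing $p_a$ with any grid point $p_a'$. This raises $B$ by $e_i+o(1)$. Let $\mathcal Z',F_a',P',R'$ be the new quantities. Then $\mathbb Ee^{rN(F_a'-F_a)}\le\mathcal Z'/\mathcal Z$. There are at most $n^2(r+1)^N=e^{o(\zeta rN)}$ such changes. Maximality of $\Phi$ and Markov's inequality show that whp, for all of them,
$$F_a'\le F_a+e_i+(P'+R')-(P+R)+o(1).\tag{13}$$

Now fix $\nu$. Revealing one more uniformly chosen coordinate lowers the expected trace of the conditional covariance by at least $\mathbb E\|\mathrm{Cov}\|^2/N$. The trace is at most $N$. So there is a set of at most $\lceil\Lambda^2\rceil$ coordinates whose values split $\nu$ into conditional measures $\nu'$ with
$$\mathbb E\|\mathrm{Cov}\,\nu'\|^2\le N^2/\Lambda^2,\qquad\mathbb EH(\nu')\ge H(\nu)-o(N).$$
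Round the mean $q'$ of $\nu'$ to a grid point $p_a'$ with the same frozen coordinates, moving each entry by at most $1/r$. The Gibbs variational principle, with rows drawn independently from $\nu'$, gives
$$F_a'\ge H(\nu')/N-\lambda\|\mathrm{Cov}\,\nu'\|^2/N^2-O(\Lambda/r).$$
Combine this with (13) and with (i) applied to $q'$. Then average over $\nu'$ and use the convexity of $Y_a$. This proves (12).

***(iii) Most rows attain the bound.*** Write $y=z-p_a$ and $y_{i'}=z_{i'}-p_a$. Given all other rows, the law of $z_i$ on its admissible values is proportional to
$$w_i(z)=\exp\Big(-\frac\lambda{rN}\Big[|y|^4+2\sum_{i'\in U_a\setminus i}\langle y,y_{i'}\rangle^2\Big]\Big)\le1 .$$
Let $Z_i$ be the total weight, and let $Z_i^c$ be the weight of the calibrated values.

In the sum defining $F_a$, use $\|\Sigma'\|^2\ge2\langle\Sigma_a,\Sigma'\rangle-\|\Sigma_a\|^2$, where $\Sigma_a$ belongs to the actual configuration and $\Sigma'$ to the summand. The resulting bound factorizes over the rows and gives
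$$e^{rNF_a}\le e^{\lambda rN\|\Sigma_a\|^2+\Lambda N}\prod_{i\in U_a}Z_i .$$
By (10), whp the numbers $d_i=N^{-1}\ln Z_i-F_a-e_i$ have average at least $-o(1)$. They are bounded above by a constant, since (10) also gives $F_a\ge-4\zeta$.

The ratio $Z_i^c/Z_i$ is the conditional probability that $z_i$ is calibrated. So whp it is at least $\frac12$ for all but $o(r)$ rows. For these rows, (12) with $j$ empty and $\nu$ uniform gives $d_i\le o(1)$. It follows that whp all but $o(r)$ rows satisfy
$$\ln Z_i^c\ge N(F_a+e_i-o(1)).\tag{14}$$

Call $i$ *good* if $z_i$ is calibrated and both (12) and (14) hold. Let $\nu_{i\setminus j}$ be the probability measure on $\Gamma_{i\setminus j}$ proportional to $w_i$. It depends on neither $z_i$ nor $z_j$, and its normalizing constant is at least $Z_i^c$. If $i$ is good, every $\nu\ll\nu_{i\setminus j}$ with mean $q$ satisfies
$$\mathrm{KL}(\nu\|\nu_{i\setminus j})\ge\ln Z_i^c-H(\nu)\ge Y_a(q)-o(N).$$
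Thus $\nu_{i\setminus j}$ is $(p_a,\beta_a)$-stable whenever $i$ is good.

***(iv) Two consequences.*** Each group has a stable measure, so Lemma 1 gives
$$\operatorname{av}_\mu(c_{a\mu}-1)_+=o(1).\tag{15}$$

Next, the set $\mathcal F=\{\mu:0<\min(p_{a\mu},1-p_{a\mu})<\delta\}$ has size $o(N)$. Suppose instead that $|\mathcal F|=\Omega(N)$. By the last test vector, calibrated points take at most $e^{h(2\delta)|\mathcal F|}$ values on $\mathcal F$. Conditioning our stable measure on its likeliest value costs at most $\gamma|\mathcal F|/2$ in relative entropy. Stability requires a cost of at least $\gamma|\mathcal F|-o(N)$, a contradiction.

So $\chi_{a\mu}\le f_M(p_{a\mu})+\eta$ outside $o(N)$ coordinates. By (9), every set $\mathcal A$ of at most $D$ groups satisfies
$$\operatorname{av}_\mu\prod_{a\in\mathcal A}\chi_{a\mu}\le\varphi^{|\mathcal A|}+(D+1)\eta+o(1).\tag{16}$$

### 4.4 Deleting one edge

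Let $A_{ab}$ be the edge density of $G$ between $U_a$ and $U_b$, with $A_{aa}=0$. Then $\operatorname{av}_{a,b}A_{ab}=1-\rho$. We claim that
$$A_{ab}\operatorname{av}_\mu\chi_{a\mu}\chi_{b\mu}(c_{a\mu}+c_{b\mu}-1)\le o(1).\tag{17}$$

Otherwise both factors are bounded below by a positive constant along a subsequence. Only $o(r)$ rows are good with probability less than $\frac34$. So some edge $ij$ between $U_a$ and $U_b$ has both ends good with probability at least $\frac12$.

On this event $\nu_{i\setminus j}$ and $\nu_{j\setminus i}$ are stable, which is a property of the other $n-2$ rows alone. Sum first over $z_i,z_j$ and apply Lemma 2. This gives
$$\tfrac12\mathcal Z(G)\le O(\sigma/\sqrt N)\,\mathcal Z(G-ij).$$
Deleting the edge raises $B$ by $L\Theta(t)/n^2$. By maximality, (8) and (1),
$$\frac{\mathcal Z(G-ij)}{\mathcal Z(G)}\le e^{N\Theta(t)/n}\le2^{2m/n}\le(\sqrt m/\sigma)^{1-\varepsilon+o(1)}.$$
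The last two displays are incompatible, since $\sqrt m/\sigma\to\infty$. This proves (17).

*Proof of Proposition 1.* Put $\kappa_{a\mu}=\operatorname{av}_bA_{ab}\chi_{b\mu}$ and $\kappa_\mu=\operatorname{av}_b\chi_{b\mu}$. Split
$$c_{a\mu}=c_{a\mu}\frac{\kappa_{a\mu}}\varphi+c_{a\mu}\Big(1-\frac{\kappa_{a\mu}}\varphi\Big).$$
Recall that $c_{a\mu}=0$ on frozen coordinates. Bound the first part by (17) and the symmetry of $A$, and the second part by (15):
$$\operatorname{av}c_{a\mu}\le\operatorname{av}\,\chi_{a\mu}\Big[\frac{\kappa_{a\mu}}{2\varphi}+\Big(1-\frac{\kappa_{a\mu}}\varphi\Big)_+\Big]+o(1).$$
Now use the two elementary bounds
$$\Big(1-\frac{\kappa_{a\mu}}\varphi\Big)_+\le\Big(1-\frac{\kappa_\mu}\varphi\Big)_++\frac{\kappa_\mu-\kappa_{a\mu}}\varphi,\qquad\frac{\kappa^2}{2\varphi}+\kappa\Big(1-\frac\kappa\varphi\Big)_+\le\frac{\max(\kappa,\varphi)^2}{2\varphi}.$$
They give
$$2\varphi\operatorname{av}c_{a\mu}\le\operatorname{av}_\mu\max(\kappa_\mu,\varphi)^2+\operatorname{av}_{a,b,\mu}(1-A_{ab})\chi_{a\mu}\chi_{b\mu}+o(1).\tag{18}$$

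Expand $\kappa_\mu^D$ as an average over $D$-tuples of groups. Tuples with a repetition have total weight at most $D^2/L\le\eta$, so (16) gives $\operatorname{av}\kappa_\mu^D\le2\varphi^D$. The first term on the right of (18) is therefore at most $(3\varphi^D)^{2/D}\le(1+\varepsilon/4)\varphi^2$. By (16) for pairs, the second term is at most $(\rho+\varepsilon/4)\varphi^2$.

Hence $\operatorname{av}c_{a\mu}\le\frac12(1+\rho+\varepsilon/2)\varphi+o(1)$. Since $\varphi\ge e^{-2T}/2$, this contradicts (11). ∎

## 5 Exact retrieval

### 5.1 A rigidity lemma

We identify $\{\pm1\}^m$ with $\{0,1\}^m$. A *symmetry* of the cube permutes and flips coordinates. The operations $\pm$ are over the integers, $\oplus$ is addition modulo 2, and $\circ$ is the entrywise product. We use three known results.

- **Entropic polynomial Freiman–Ruzsa** [14]. For independent $\mathbb F_2^d$-valued variables, put $d[Z;Z']=H(Z\oplus Z')-\frac12H(Z)-\frac12H(Z')$. For every $Z$ there is a subspace whose uniform distribution $U$ satisfies $d[Z;U]\le11\,d[Z;\tilde Z]$, where $\tilde Z$ is an independent copy of $Z$.
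- **Slice rank versus analytic rank** [1, 20]. Suppose that a bilinear map $\Psi:\mathbb F_2^m\times\mathbb F_2^m\to\mathbb F_2^m$ vanishes on a fraction at least $2^{-t}$ of all pairs, where $t\ge1$. Then $\Psi(W,W)\subseteq E$ for some subspaces with $\operatorname{codim}W+\dim E=O(t)$.
- **Base packing** [10]. A matroid on $S$ has four disjoint bases if $|S\setminus S'|\ge4(\operatorname{rk}S-\operatorname{rk}S')$ for all $S'\subseteq S$.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $1\le\Delta\le m/C$. Let $\Gamma\subseteq\{0,1\}^m\times\{0,1\}^m$ be a set of pairs $(u,v)$ in which $u$ determines $v$. Suppose that there are functions $\phi_\pm$ and a set $\mathcal B$ of size at most $2^{7m/4}$ such that*
$$v\pm\tilde v=\phi_\pm(u\pm\tilde u)\quad\text{whenever }(u,v),(\tilde u,\tilde v)\in\Gamma\text{ and }(v,\tilde v)\notin\mathcal B.\tag{19}$$
*Then there are a symmetry $\Pi$ and a set of fewer than $2^{m-\Delta}$ exceptional vectors such that $\operatorname{dist}(v,\Pi u)\le C\Delta$ for all $(u,v)\in\Gamma$ with $v$ not exceptional.*

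*Proof.* Call a subset of $\Gamma$ a *piece* if it has $2^{m-O(\Delta)}$ elements with distinct $v$, and if on it $v=\Pi u$ outside a fixed set of $O(\Delta)$ coordinates, for some symmetry $\Pi$. Steps (i)–(iii) show that every $\Gamma_0\subseteq\Gamma$ with at least $2^{m-\Delta}$ values of $v$ contains a piece. Keeping one $u$ for each $v$, we may assume that $\Gamma_0$ is a bijection.

***(i) Linearity modulo 2.*** Draw $(u,v)$ and $(\tilde u,\tilde v)$ independently and uniformly from $\Gamma_0$, and let $a=u\oplus\tilde u$. Given $a$, the difference $u-\tilde u$ records $u$ on $\operatorname{supp}a$, and the sum $u+\tilde u$ records $u$ elsewhere. Therefore
$$I(u+\tilde u;\,u-\tilde u\mid a)\le m-H(u,\tilde u\mid a)\le2\Delta.$$
By (19), outside an event of probability at most $2^{2\Delta-m/4}$, the vector $v\oplus\tilde v$ is a function of the sum and also a function of the difference. Hence $H(v\oplus\tilde v\mid a)=O(\Delta)$. So $Z=(u,v)$ has $d[Z;\tilde Z]=O(\Delta)$.

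Freiman–Ruzsa gives a subspace of dimension $m+O(\Delta)$ modulo which $Z$ has entropy $O(\Delta)$. One of its cosets contains $2^{m-O(\Delta)}$ elements of $\Gamma_0$. These have distinct $u$, so the projection of the subspace to $u$ has a kernel of dimension $O(\Delta)$. By pigeonholing, there is $\Gamma_1\subseteq\Gamma_0$ of size $2^{m-O(\Delta)}$ on which $v=Mu\oplus v_0$, with $M$ linear over $\mathbb F_2$.

***(ii) Preservation of disjointness.*** For a fraction $2^{-O(\Delta)}$ of all vectors $a$, there are $2^{m-O(\Delta)}$ pairs from $\Gamma_1$ with $u\oplus\tilde u=a$ and $(v,\tilde v)\notin\mathcal B$. Fix such an $a$, and let $T=\operatorname{supp}a$ and $T'=\operatorname{supp}Ma$.

On these pairs, (19) says that $u|_T$ determines $v|_{T'}$ and that $u|_{T^c}$ determines $v|_{T'^c}$. Fixing the most common value of $u|_T$ shows that the submatrix $M[T',T^c]$ has rank $O(\Delta)$. The same holds for $M[T'^c,T]$.

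Put $\Psi(a,b)=(Ma\circ Mb)\oplus M(a\circ b)$. The rank of $\Psi(a,\cdot)$ is the sum of these two ranks. So $\Psi$ vanishes on a fraction $2^{-O(\Delta)}$ of all pairs, and the slice rank theorem provides $W$ and $E$.

Choose $\dim E$ coordinates onto which $E$ projects injectively. Shrink $W$ so that $MW$ vanishes on them. If $a,b\in W$ and $a\circ b=0$, then $Ma\circ Mb$ lies in $E$ and vanishes on these coordinates. Thus
$$a,b\in W,\quad a\circ b=0\quad\Longrightarrow\quad Ma\circ Mb=0.\tag{20}$$

***(iii) Each output reads one input.*** Write $W$ as the kernel of a matrix with $O(\Delta)$ rows, and consider its column matroid. Choose $S\subseteq[m]$ minimizing $4\operatorname{rk}S-|S|$. Then $|S^c|=O(\Delta)$, and $S$ has disjoint bases $S_1,\dots,S_4$. Shrink $W$ to its vectors supported in $S$.

For $i\in S\setminus S_k$, let $w_{k,i}\in W$ be the vector supported in $S_k\cup\{i\}$ whose $i$-th entry is 1. For each $k$, these vectors form a basis of $W$.

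Let $\psi$ be a row of $M$ that is nonzero on $W$, and put $I_k=\{i:\psi(w_{k,i})=1\}$. Then $I_k\ne\emptyset$, and $\psi(w)=\bigoplus_{i\in I_k}w_i$ on $W$. If $k\ne k'$, $i\in I_k$ and $i'\in I_{k'}$, then (20) forces $i=i'$, or $i\in S_{k'}$, or $i'\in S_k$.

Pick $i\in I_1$. After relabeling, $i\notin S_2\cup S_3$. Then $I_2,I_3\subseteq S_1\cup\{i\}$, so both sets avoid $S_2\cup S_3$. Every element of $I_2$ therefore equals every element of $I_3$. Thus $I_2$ is a singleton, and $\psi$ is a coordinate function on $W$.

Restrict $\Gamma_1$ to the most common coset of $W$ for $u$. There each $v_\mu$ is a constant or a possibly flipped coordinate of $u$. Since $v$ takes $2^{m-O(\Delta)}$ values, $m-O(\Delta)$ distinct coordinates of $u$ occur. This is a piece.

***(iv) All pieces agree.*** Take two pieces, with symmetries $\Pi$ and $\tilde\Pi$. Suppose that these differ at $d$ output coordinates outside the two excluded sets. At least $d/3$ of these coordinates read pairwise disjoint sets of input indices.

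Let $u,\tilde u$ be independent and uniform on the cube. At each selected coordinate, $(\Pi u+\tilde\Pi\tilde u)_\mu$ can be guessed from $u+\tilde u$ with probability at most $3/4$, and these guessing problems are independent. By (19), $\phi_+$ guesses all of them with probability at least $2^{-O(\Delta)}-2^{-m/4}$. Hence $d=O(\Delta)$.

If $\Gamma$ has fewer than $2^{m-\Delta}$ values of $v$, the lemma is trivial. Otherwise take $\Pi$ from one piece. For large $C$, the pairs with $\operatorname{dist}(v,\Pi u)>C\Delta$ contain no piece. So they have fewer than $2^{m-\Delta}$ values of $v$. ∎

### 5.2 Proof of Theorem 1(a)

By monotonicity we may take $m=\lfloor(1-\varepsilon)\frac n4\log n\rfloor$. Split the rows into $q$ nearly equal parts $B_1,\dots,B_q$, with $q=q(\varepsilon)$ large. Let $\delta_0$ be a small absolute constant. For each power of two $w\le\delta_0m$, also fix a maximal family of disjoint *$w$-blocks* of $k_w=\lfloor n/\log^3(m/w)\rfloor$ rows.

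***(i) Typical properties.*** Whp the following hold, where $d$ ranges over the nonzero vectors in $\{0,\pm1,\pm2\}^m$.

- **(T1)** If $d\in\{0,\pm1\}^m$ or $|\operatorname{supp}d|\le n/\log^2n$, then $d$ is orthogonal to fewer than $0.9n$ rows.
- **(T2)** If $|\operatorname{supp}d|\le4w$, then $d$ is orthogonal to fewer than $0.9k_w$ rows of each $w$-block.
- **(T3)** The entrywise product of any one to six distinct columns has sum $O(\sqrt n\log n)$, both over all rows and over $B_1$.

Property (T3) follows from Hoeffding's inequality. For the others, let $k=n$ or $k=k_w$. By the Erdős–Littlewood–Offord bound, a vector with support size $s$ is orthogonal to at least $0.9k$ of $k$ given rows with probability at most $2^{0.47k}\min(\frac12,s^{-1/2})^{0.9k}$.

There are $2^{o(k)}$ vectors with $s\le k/\log^2n$, which settles that range. For larger $s$ the bound is $n^{-(0.45-o(1))k}$. The number of vectors is at most $3^m\le n^{0.4n}$ in (T1), and at most $(em/w)^{4w}\le n^{0.4k_w}$ in (T2).

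The events used below do not depend on the choice of a competitor. Let $X'$ be any sign matrix with $X'X'^T=J$. We may permute and negate its columns at will. Call row $i$ *$w$-close* if $\operatorname{dist}(x_i,x_i')\le w$. For a set $K$ of rows, write $A=X_K$ and $A'=X'_K$. Every row satisfies $Ax_i=A'x_i'$.

***(ii) Most rows are $o(m)$-close.*** Fix $b\ge2$, and let $K$ be the complement of $B_1\cup B_b$. For large $q$ we have $|K|\ge0.95n$, and Theorem 3 applies to $A$ with $\sigma=1$. Regularity depends only on the Gram matrix. So whp there are at most $2^{\eta mn}$ candidates $A'$, for some $\eta=o(1)$ with $\eta\ge1/\log n$.

For each candidate, let $\Gamma=\{(x',x):A'x'=Ax\}$. By (T1), $x'$ determines $x$. Let $\mathcal B$ consist of the pairs $(x,\tilde x)$ for which one of $(x\pm\tilde x)/2$ has the same image under $A$ as another vector in $\{0,\pm1\}^m$. Then (19) holds.

By (T1), two such vectors differ in more than $n/\log^2n$ places. The expected fraction of pairs having such a partner is at most
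$$2\cdot3^m(n/\log^2n)^{-|K|/2}\le2^{-0.3m}.$$
So whp $|\mathcal B|\le2^{7m/4}$, and Lemma 3 applies with $\Delta=\sqrt\eta\,m$.

The exceptional set depends only on $(A,A')$, and the rows outside $K$ are independent of $A$. The probability that $\eta^{1/4}n$ of them are exceptional for some candidate is at most $2^{\eta mn+n-\eta^{3/4}mn}=o(1)$.

Thus, for some symmetry $\Pi_b$, all but $o(n)$ rows of $B_1\cup B_b$ have $\operatorname{dist}(\Pi_b^{-1}x_i,x_i')=o(m)$. By (T3), distinct signed columns differ on at least a third of $B_1$. So all the $\Pi_b$ agree outside $o(m)$ coordinates. After relabeling $X'$, all but $o(n)$ rows are $w_1$-close, for a power of two $w_1=o(m)$.

***(iii) Halving the distance.*** Let $\log n\le w\le w_1$ be a power of two, and suppose that at least $0.95n$ rows are $w$-close. Some $w$-block contains a set $K$ of at least $0.9k_w$ such rows. Put
$$\Gamma=\{(x',x):A'x'=Ax,\ \operatorname{dist}(x,x')\le w\}.$$
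Given $x'\pm\tilde x'$, two possible values of $x\pm\tilde x$ differ in at most $4w$ places and have the same image under $A$. By (T2) they are equal. Likewise $x'$ determines $x$. So Lemma 3 applies with $\mathcal B=\emptyset$ and $\Delta=w/(2C)$.

There are at most $2^n(em/w)^{wk_w}$ choices of $K$ and of the entries where $A'$ differs from $A$. By a union bound, except with probability $2^{-n}$, no choice has more than
$$\frac{3n+wk_w\log(em/w)}\Delta$$
exceptional rows outside $K$. Relabel $X'$ by the symmetry from Lemma 3. All $w$-close rows become $w/2$-close, apart from $O(n/w+n/\log^2(m/w))$ of them.

These losses sum to $o(n)$ over the powers of two between $\log n$ and $w_1$. We end with a set $\mathcal I$ of $n-o(n)$ rows that are $w$-close, where $w\le2\log n$.

***(iv) The discrepancies lie in few columns.*** Select rows of $\mathcal I$ one at a time, each with a discrepancy in a column where no earlier selected row has one. Suppose that a set $K$ of $k=\lceil\log^3n\rceil$ rows can be selected. Then $A-A'$ has rank $k$.

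Every other row of $\mathcal I$ satisfies $(A-A')x_i=A'(x_i'-x_i)$, and the right side has at most $(2m+1)^w$ possible values. A uniform row meets this condition with probability at most $2^{-k}(2m+1)^w\le2^{-k/2}$. The total probability is at most
$$n^k(m+1)^{wk}\,2^n\,2^{-0.45kn}=o(1).$$
So the selection stops earlier. All discrepancies on $\mathcal I$ then lie in a set $T$ of at most $kw$ columns.

***(v) These columns agree.*** The matrices $X_{\mathcal I,T}$ and $X'_{\mathcal I,T}$ have the same Gram matrix, and hence the same column space. By (T3), the second, fourth and sixth empirical moments of $X_{[n],T}\,y$ match those of a Rademacher sum, uniformly in $y\in\mathbb R^T$. The sixth moment bound lets us discard $o(n)$ rows, so
$$\tfrac1n\|X_{\mathcal I,T}\,y\|_2^2=(1+o(1))|y|^2,\qquad\tfrac1n\|X_{\mathcal I,T}\,y\|_4^4=(3+o(1))|y|^4-2\|y\|_4^4 .$$

If $X_{\mathcal I,T}\,y$ is a sign vector, these identities give $y=\pm\mathbf e_\mu+y'$ with $|y'|=o(1)$. The entries of $X_{\mathcal I,T}\,y'$ lie in $\{0,\pm2\}$, so the same identities give $4|y'|^2\le(3+o(1))|y'|^4$. Thus $y'=0$.

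Every column of $X'_{\mathcal I,T}$ is therefore a signed column of $X_{\mathcal I,T}$, and both matrices have rank $|T|$. After a last relabeling, $X'_{\mathcal I}=X_{\mathcal I}$. Each remaining row satisfies $X_{\mathcal I}(x_i-x_i')=0$, and (T1) gives $x_i=x_i'$. ∎

## 6 Conclusion

The Hebbian matrix keeps all of its random patterns up to $\frac14n\log_2n$, far beyond the linear loads at which the AGS and NLT basins are studied. Past this threshold it is useless for retrieving any given pattern. With synaptic noise, the same transition occurs at half a pattern per neuron for each bit of synaptic resolution.

Two questions remain open. We do not know whether a polynomial-time rule can achieve exact retrieval at any load $m/n>1$. The proof also gives no useful estimate for the width of the transition.
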